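\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem} \setlist[itemize]{noitemsep} \setlist[enumerate]{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\own}{\mathsf{own}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\LOG}{\mathsf{LOG}}

\title{Individual Resource Games and Simultaneous Eliminations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An authority that redistributes resources among agents often has more than one bad equilibrium to remove.

In Troquard's individual resource games, resources and goals are formulas of Linear Logic. If a single outcome can be eliminated at all, it can be eliminated by handing everything to one player. In the fragment Affine MULT, this makes elimination decidable in polynomial time.

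We determine how far these facts extend when one redistribution must eliminate $k$ outcomes. Call a player an \emph{owner} if she receives at least one resource.
\begin{itemize}
\item Two outcomes never need more than two owners. This holds with or without weakening, and for both dichotomous and parsimonious preferences.
\item With dichotomous preferences in Affine MULT, three outcomes can require each of arbitrarily many players to be an owner. In this setting, the decision problem is in $\mathsf{PTIME}$ for two outcomes and $\mathsf{\Sigma_2^p}$-complete for three.
\item With parsimonious preferences and weakening, the worst-case number of owners is $(\frac12+o(1))\,k\log_2 k$. The lower bound holds already in Affine MULT.
\end{itemize}
In multiplicative and additive Linear Logic without weakening, three outcomes can require all the players under both kinds of preferences.
\end{abstract}

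\section{Introduction}

What agents can do depends on what they own. By moving resources from one agent to another, an authority can give somebody the means to walk away from an undesirable equilibrium.

Troquard~\cite{Tr16,Tr18} studies this mechanism in \emph{individual resource games}. Each player holds a multiset of resources and contributes a part of it to a common pool, called the outcome. She is satisfied when her goal is provable from the pool. A redistribution \emph{eliminates} an outcome if no Nash equilibrium of the resulting game produces it. All of Troquard's algorithms for elimination rest on one lemma: it is enough to try the redistributions that give everything to a single player.

The lemma concerns one outcome. In the examples of~\cite[Sections~4.2 and~6.1]{Tr18}, however, the authority removes several equilibria at once. Does the lemma have a counterpart for that task? Can $k$ outcomes be eliminated with $k$ owners, or at least with a number of owners that depends only on $k$? Does the decision problem stay tractable?

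\begin{example}\label{ex:caterers}
Two caterers share a stock of two ovens and two vans. Both can use any equipment that its owner puts in service. The first needs two ovens and one van, the second needs one oven and two vans, and they care about nothing else. An arbitrator wants to rule out three outcomes: the two that meet exactly one caterer's need, and the one where nothing is in service. We will see in Section~\ref{sec:examples} that any two of them can be eliminated together, but not all three.
\end{example}

\paragraph{Logic: repeated resources.}
One might expect $k$ owners to suffice, with one player appointed to upset each outcome. This is correct when no resource occurs twice (Proposition~\ref{prop:sets}). But Linear Logic counts copies, and with copies the same outcome can be assembled in many ways. Each of them must be upset, possibly by a different player.

\paragraph{Game theory: the number of owners.}
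An averaging argument shows that two outcomes still need at most two owners (Proposition~\ref{prop:two}). For three outcomes and dichotomous preferences, there is no bound at all (Proposition~\ref{prop:all}). A bound reappears when the players are parsimonious and the logic admits weakening. It is $\frac12 k\log_2 k$ up to lower-order terms, and it is attained (Propositions~\ref{prop:upper} and~\ref{prop:lower}). The constant comes from the classical problem of weighing coins on a spring scale. Parsimony without weakening gives no bound (Proposition~\ref{prop:linpars}).

\paragraph{Algorithms and complexity: from two outcomes to three.}
In Affine MULT, provability is just inclusion of multisets of atoms. With dichotomous preferences, Troquard's polynomial-time result for this fragment extends to two outcomes. For three outcomes the problem is $\mathsf{\Sigma_2^p}$-complete (Proposition~\ref{prop:hard}). With parsimonious preferences, it is only $\mathsf{NP}$-complete when the number of outcomes is part of the input (Proposition~\ref{prop:np}).

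\paragraph{Outline.}
Section~\ref{sec:logic} gives two ways of specifying goals. Section~\ref{sec:games} defines the games and the problem, and proves the results common to all settings. Section~\ref{sec:dicho} deals with dichotomous preferences and Section~\ref{sec:parsi} with parsimonious ones. Section~\ref{sec:examples} contains examples. Section~\ref{sec:conclusions} collects the results and discusses earlier work.

\section{Resources and Linear Logic}\label{sec:logic}

Throughout, $\LOG$ is a fragment of MALL, the propositional multiplicative and additive Linear Logic~\cite{Gi87}. It is called \emph{affine} if weakening is allowed, and \emph{linear} otherwise. In an affine logic, whatever is provable from a multiset is provable from every larger one. Our upper bounds on the number of owners use nothing else about $\LOG$.

The formulas of MULT are built from atoms and $\mathbf 1$ with $\otimes$. In Affine MULT, $\Gamma\vdash A$ is provable iff the multiset of atom occurrences in $\Gamma$ includes that of $A$. In Linear MULT, it is provable iff the two multisets are equal~\cite[Section~2.4]{Tr18}.

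We identify a multiset over a finite set $T$ with a vector in $\Nat^T$, and an element of $T$ with a unit vector. Sums, $\le$, $\min$ and $\max$ are taken coordinatewise. We write $\log$ for $\log_2$.

A \emph{threshold goal} over $T$ is a finite list of inequalities $w\cdot x\ge\theta$ in the unknown $x\in\Nat^T$, where $w\in\Nat^T$ and $\theta\in\Nat$.

\begin{lemma}\label{lem:threshold}
Given $n$ threshold goals over $T$, there are distinct MULT formulas $A_t$ for $t\in T$, and MULT formulas $\gamma_1,\dots,\gamma_n$, with the following property. The multiset with $x(t)$ copies of each $A_t$ proves $\gamma_i$ in Affine MULT iff $x$ meets all inequalities of the $i$th goal. The formulas are computable in polynomial time if the coefficients are given in unary.
\end{lemma}
\begin{proof}
Take an atom $p_t$ for each $t\in T$, and an atom $g_I$ for each inequality $I=(w,\theta)$ of each list. Let $A_t$ be the tensor of $p_t$ and of $w(t)$ copies of $g_I$, for all $I$. Let $\gamma_i$ be the tensor of $\theta$ copies of $g_I$, for all $I$ in the $i$th list. The multiset contains $w\cdot x$ occurrences of $g_I$, so the inclusion criterion gives the claim.
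\end{proof}

We can therefore describe games in Affine MULT by threshold goals. Without weakening, additive disjunction describes arbitrary goals. Write $Y^*$ for the tensor of the members of $Y$.

\begin{lemma}\label{lem:arbitrary}
Let $X$ be a multiset of atoms and $\mathcal Y$ a finite non-empty set of multisets of atoms. In Linear MALL, $X\vdash\bigoplus_{Y\in\mathcal Y}Y^*$ is provable iff $X\in\mathcal Y$.
\end{lemma}
\begin{proof}
Up to exchange, a cut-free proof consists of a MULT proof of $X\vdash Y^*$ for some $Y\in\mathcal Y$, followed by right introductions of $\oplus$. The former exists iff $X=Y$.
\end{proof}

\section{Individual resource games and decision problems}\label{sec:games}

We recall the model of~\cite{Tr18}. An \emph{individual resource game} has a finite set $N$ of players. Player $i$ has a goal $\gamma_i$, which is a formula, and an endowment $\epsilon_i$, which is a finite multiset of formulas. We call $E=\sum_i\epsilon_i$ the \emph{stock}, and the distinct formulas of $E$ the \emph{types}. A \emph{redistribution} is any family of endowments with sum $E$. The initial endowments will play no role, so we specify a game by its goals and its stock, and let $\epsilon$ range over redistributions.

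A \emph{profile} $P$ under $\epsilon$ gives a contribution $P_i\le\epsilon_i$ for each player. We call $L_i=\epsilon_i-P_i$ her \emph{leftover}. The \emph{outcome} is $\out(P)=\sum_iP_i$. Under any redistribution, every $X\le E$ is the outcome of some profile. We say that $X$ \emph{satisfies} $i$ if $X\vdash\gamma_i$.

With \emph{dichotomous} preferences, $i$ strongly prefers $P$ to $Q$ iff $\out(P)$ satisfies her and $\out(Q)$ does not. With \emph{parsimonious} preferences, she also strongly prefers $P$ to $Q$ when both outcomes satisfy her, or neither does, and $P_i$ is a proper part of $Q_i$. A profile is a \emph{Nash equilibrium} if no player can reach a strongly preferred profile by changing only her own contribution.

\begin{definition}
A redistribution $\epsilon$ \emph{eliminates} $X\le E$ if no Nash equilibrium under $\epsilon$ has outcome $X$. The \emph{owners} of $\epsilon$ are the players $i$ with $\epsilon_i\neq0$.
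\end{definition}

\noindent\begin{minipage}{\linewidth}
\medskip\hrule height 1pt\smallskip
\textsf{SIMULTANEOUS ELIMINATION (SE)}
\smallskip\hrule
\begin{description}
\item[(in)] An individual resource game with stock $E$, and outcomes $X_1,\dots,X_k\le E$.
\item[(out)] Does some redistribution eliminate all of $X_1,\dots,X_k$?
\end{description}
\hrule\medskip
\end{minipage}

We write $\SE_k$ when $k$ is fixed. Thus $\SE_1$ is the problem \textsf{RATIONAL ELIMINATION} of~\cite{Tr18}.

\begin{definition}
Fix a logic and a kind of preferences. We let $\own(k)$ be the least $s$ such that, in every game, any set of at most $k$ outcomes eliminated by some redistribution is eliminated by one with at most $s$ owners. If there is no such $s$, then $\own(k)=\infty$.
\end{definition}

The rest of this section holds for every $\LOG$ and both kinds of preferences.

\subsection{Objections}

Whether a player wants to deviate depends only on the outcome, her contribution and her leftover. Let $C\le X$ and $L\le E-X$. We say that $i$ \emph{objects to $X$ with $(C,L)$} if, for some $D\le C+L$, she strongly prefers contributing $D$ with outcome $X-C+D$ to contributing $C$ with outcome $X$. She \emph{objects at} a profile $P$ if she objects to $\out(P)$ with $(P_i,L_i)$. The Nash equilibria are the profiles at which nobody objects.

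\begin{lemma}\label{lem:mono}
Let $C\le C'\le X$ and $L\le L'\le E-X$. If $i$ objects to $X$ with $(C,L)$, then she objects to $X$ with $(C',L')$.
\end{lemma}
\begin{proof}
Replace the deviation $D$ by $D'=D+C'-C\le C'+L'$. It leads to the same outcome, and $D'$ is a proper part of $C'$ iff $D$ is a proper part of $C$.
\end{proof}

Let $O(X)$ be the set of players who object to $X$ with $(X,E-X)$. By Lemma~\ref{lem:mono}, only members of $O(X)$ ever object at a profile with outcome $X$. Giving the whole stock to any one of them eliminates $X$. This is Troquard's lemma~\cite[Sections~4.2 and~5.3]{Tr18}, which in our notation says that $\own(1)=1$. It extends easily when there are no repeated resources.

\begin{proposition}\label{prop:sets}
Suppose that the stock has one copy of each type. If $k\ge1$ outcomes can be eliminated simultaneously, this can be done with at most $k$ owners.
\end{proposition}
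\begin{proof}
Under any redistribution, each outcome comes from exactly one profile. Start from an eliminating redistribution and choose an objector for each outcome. Transfer the endowments of all unchosen players to one of the chosen players. The contribution and the leftover of each objector can only grow, so Lemma~\ref{lem:mono} applies.
\end{proof}

\subsection{Two outcomes}

With repeated resources, different profiles with the same outcome may have different objectors. Nevertheless, a group that contains all potential objectors can be replaced by one of its members.

\begin{lemma}\label{lem:merge}
Suppose that $\epsilon$ eliminates $X$. Let $O(X)\subseteq B\subseteq N$ and $F=\sum_{i\in B}\epsilon_i$. There is $i\in B$ such that every redistribution $\epsilon'$ with $\epsilon'_i=F$ eliminates $X$.
\end{lemma}
\begin{proof}
In a profile with outcome $X$, the contribution of a player endowed with $F$ lies in the box
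\[
\mathcal B=\{H\in\Nat^T \mid X-(E-F)\le H\le\min(X,F)\},
\]
where $T$ is the set of types. If the lemma fails, then for each $i\in B$ there is $H_i\in\mathcal B$ such that $i$ does not object to $X$ with $(H_i,F-H_i)$. We construct an equilibrium under $\epsilon$ with outcome $X$.

Fix a type $t$ with $F(t)>0$, and put $\pi_i=H_i(t)\epsilon_i(t)/F(t)$ for $i\in B$. Then
\[
0\le\pi_i\le H_i(t)
\qquad\text{and}\qquad
0\le\epsilon_i(t)-\pi_i\le F(t)-H_i(t).
\]
The sum $\sum_{i\in B}\pi_i$ is a weighted average of the $H_i(t)$, so it lies between the bounds of $\mathcal B$ in coordinate $t$. Round each $\pi_i$ up or down to an integer $P_i(t)$, in such a way that the sum becomes $\lfloor\sum_{i\in B}\pi_i\rfloor$. All the bounds above are integers, so they still hold. For the types with $F(t)=0$, put $P_i(t)=0$.

We now have $P_i\le\epsilon_i$ for $i\in B$, and $\sum_{i\in B}P_i\in\mathcal B$. The players outside $B$ own $E-F$, so they can supply the rest of $X$. None of them objects, as they are not in $O(X)$. For $i\in B$ we have $P_i\le H_i$ and $L_i\le F-H_i$, so $i$ does not object either, by Lemma~\ref{lem:mono}. This contradicts the assumption on $\epsilon$.
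\end{proof}

\begin{proposition}\label{prop:two}
If two outcomes can be eliminated simultaneously, this can be done with at most two owners. In MALL, linear or affine, $\own(2)=2$.
\end{proposition}
\begin{proof}
Let $\epsilon$ eliminate $X$ and $Y$. If $O(X)$ and $O(Y)$ share a player, give her the whole stock. Otherwise apply Lemma~\ref{lem:merge} to $X$ with $B=O(X)$, and to $Y$ with $B=N\setminus O(X)$. Give each of the two resulting players the total endowment of her group.

For the lower bound, take atoms $A$ and $B$, the stock $A+B$, and the goals $\gamma_1=A\oplus(A\otimes B)$ and $\gamma_2=B\oplus(A\otimes B)$. Giving $A$ to Player~1 and $B$ to Player~2 eliminates the outcomes $A$ and $B$. If Player~1 owns everything, then $A$ is an equilibrium outcome. If Player~2 does, then $B$ is.
\end{proof}

\section{Dichotomous preferences}\label{sec:dicho}

In this section preferences are dichotomous, and $\LOG$ is affine unless we say otherwise. By weakening, $i$ objects at a profile with outcome $X$ iff
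\[
X\not\vdash\gamma_i \quad\text{and}\quad X+L_i\vdash\gamma_i .
\]
In particular, $O(X)$ consists of the players satisfied by $E$ but not by $X$.

\subsection{Algorithms}

In this setting, two outcomes are never in conflict.

\begin{proposition}\label{prop:easy}
Two outcomes can be eliminated simultaneously iff each can be eliminated separately. In Affine MULT, $\SE_2$ is in $\mathsf{PTIME}$ and $\SE$ is in $\mathsf{\Sigma_2^p}$.
\end{proposition}
\begin{proof}
Let $i\in O(X)$ and $j\in O(Y)$. If one of them belongs to both sets, give her everything. Otherwise $Y\vdash\gamma_i$ and $X\vdash\gamma_j$. Give $i$ all copies of the types $t$ with $Y(t)>X(t)$, and give $j$ the rest. At every profile with outcome $X$ we have $X+L_i\ge Y$, so $i$ objects. At every profile with outcome $Y$ we have $Y+L_j\ge X$, so $j$ objects. The converse is trivial.

Thus $\SE_2$ asks whether $O(X)$ and $O(Y)$ are non-empty, which takes $3|N|$ provability tests. For $\SE$, guess a redistribution and check universally that somebody objects at each profile with a listed outcome.
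\end{proof}

\subsection{Hardness}

We proceed in two steps. First, we use two outcomes to force the authority to reserve some resources for two particular players. Then we show that, under such a reservation, eliminating one more outcome is hard and requires all the players.

\subsubsection{Reserving resources}

\begin{lemma}\label{lem:sole}
If $i$ is the only player not satisfied by $Y$, then $\epsilon$ eliminates $Y$ iff $\max(Y,\epsilon_i)\vdash\gamma_i$.
\end{lemma}
\begin{proof}
In a profile with outcome $Y$ we have $P_i\le\min(Y,\epsilon_i)$, and so $Y+L_i\ge\max(Y,\epsilon_i)$. Equality holds when $i$ contributes $\min(Y,\epsilon_i)$ and the others supply the rest.
\end{proof}

Let $G$ be a game with threshold goals, types $T$ and players $a,b,c_1,\dots,c_n$. Let $X$ be an outcome that satisfies nobody, and let $R\in\Nat^T$. Call a redistribution \emph{admissible} if $\epsilon_a\ge R$ and $\epsilon_b\ge R$.

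We define a game $\widehat G$ with the same players. Add to the stock two copies of each of four new types $\alpha,\beta,p,q$, and one copy of each of the new types $s_1,\dots,s_n$. The goals are listed below. There, $t$ ranges over $T$, and $(w,\theta)$ ranges over the inequalities of the same player in $G$, with $w$ extended by zeros.
\[
\begin{array}{lll}
a: & \text{(a1)} & x(\alpha)\ge2\\
   & \text{(a2)} & x(q)+2x(\rho)\ge2 \quad\text{for }\rho\in\{\beta,p,s_1,\dots,s_n\}\\
   & \text{(a3)} & x(t)+R(t)\,x(p)\ge R(t)\\
   & \text{(a4)} & w\cdot x+\theta\,x(\beta)\ge\theta\\[1ex]
b: & \text{(b1)} & x(\beta)\ge2\\
   & \text{(b2)} & x(p)+2x(\rho)\ge2 \quad\text{for }\rho\in\{\alpha,q\}\\
   & \text{(b3)} & x(t)+R(t)\,x(q)\ge R(t)\\
   & \text{(b4)} & w\cdot x+\theta\,x(\alpha)\ge\theta\\[1ex]
c_i: & \text{(c1)} & x(s_i)+x(\alpha)\ge1\\
   & \text{(c2)} & w\cdot x+\theta\,x(\alpha)\ge\theta
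\end{array}
\]
The three outcomes to be eliminated are $X$, which contains no new type, and
\[
Y_a=\alpha+2\beta+q,\qquad Y_b=2\alpha+\beta+p+s_1+\dots+s_n .
\]

\begin{lemma}\label{lem:reserve}
The restrictions to $T$ of the redistributions that eliminate $X$, $Y_a$ and $Y_b$ in $\widehat G$ are exactly the admissible redistributions that eliminate $X$ in $G$.
\end{lemma}
\begin{proof}
By inspection, $Y_a$ satisfies everyone except $a$, $Y_b$ satisfies everyone except $b$, and $X$ satisfies nobody. By Lemma~\ref{lem:sole}, $\epsilon$ eliminates $Y_a$ and $Y_b$ iff $M_a=\max(Y_a,\epsilon_a)$ satisfies $a$ and $M_b=\max(Y_b,\epsilon_b)$ satisfies $b$. Note also that the profiles with outcome $X$ are the same under $\epsilon$ and under its restriction.

Suppose that $\epsilon$ eliminates all three outcomes. By (a1) and (b1), $a$ owns both copies of $\alpha$, and $b$ owns both copies of $\beta$.

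We claim that $a$ owns both copies of $q$. If not, $M_a(q)=1$, so (a2) forces $a$ to own a copy of $p$ and every $s_i$. Consider any profile with outcome $X$.
\begin{itemize}
\item $X+L_a$ has no $\beta$ and at most one $q$, so it fails (a2).
\item $X+L_b$ has no $\alpha$ and at most one $p$, so it fails (b2).
\item $X+L_{c_i}$ has neither $s_i$ nor $\alpha$, so it fails (c1).
\end{itemize}
This profile is an equilibrium, a contradiction. The claim follows.

Hence $M_b(q)=0$. By (b2), $b$ owns both copies of $p$, and by (b3), $\epsilon_b\ge R$. Then $M_a(p)=0$, and (a3) gives $\epsilon_a\ge R$. So the restriction is admissible. At a profile with outcome $X$, the vector $X+L_a$ has no $\beta$, and $X+L_j$ has no $\alpha$ for $j\ne a$. Thus (a4), (b4) and (c2) reduce to the inequalities of $G$, and whoever objects in $\widehat G$ also objects in $G$.

Conversely, take an admissible redistribution that eliminates $X$ in $G$. Extend it by giving all copies of $\alpha$ and $q$ to $a$, all copies of $\beta$ and $p$ to $b$, and $s_i$ to $c_i$. Then $M_a$ satisfies $a$ and $M_b$ satisfies $b$. At a profile with outcome $X$ we have $X+L_j\ge\epsilon_j$ for every player $j$. So (a1)--(a3), (b1)--(b3) and (c1) hold for the respective players, and whoever objects in $G$ also objects in $\widehat G$.
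\end{proof}

\subsubsection{Encoding a quantified formula}

Let $\psi(\bar y,\bar z)=\kappa_1\wedge\dots\wedge\kappa_n$ be in conjunctive normal form, with $n\ge1$. Deciding whether $\exists\bar y\,\forall\bar z\,\neg\psi$ holds is $\mathsf{\Sigma_2^p}$-complete~\cite{St76,Wr76}. We may assume that no clause contains complementary literals. We may also assume that every clause contains a $z$-literal, by replacing $\kappa$ with $(\kappa\vee z_0)\wedge(\kappa\vee\neg z_0)$ for a fresh $z_0$ where needed.

An \emph{occurrence} is a pair $(i,\lambda)$ where $\lambda$ is a literal of $\kappa_i$. A \emph{clash} is a set $\{(i,\lambda),(j,\neg\lambda)\}$ of two complementary occurrences. It involves two different clauses. We speak of $y$- and $z$-occurrences, and of $y$- and $z$-clashes, according to the variable. Let $\cl(o)$ be the set of clashes that contain the occurrence $o$. Let $Z_i$ be the set of $z$-clashes that involve $\kappa_i$.

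The game $G_\psi$ has players $a,b,c_1,\dots,c_n$. Its types, its stock $E$, and the vectors $X$ and $R$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
type & $E$ & $X$ & $R$\\
\midrule
$u$ & 2 & 1 & 1\\
$\sigma_i$, for $1\le i\le n$ & 7 & 3 & 2\\
each $z$-clash & 4 & 1 & 0\\
each $y$-clash & 1 & 0 & 0\\
\bottomrule
\end{tabular}
\end{center}
We write the goals in terms of $\ell=x-X$, so that $w\cdot\ell\ge\theta$ stands for $w\cdot x\ge\theta+w\cdot X$. Players $a$ and $b$ have the same goal:
\begin{align}
&\ell(u)\ge1,\label{g:u}\\
&\ell(\sigma_i)\ge1\quad\text{for all }i,\label{g:each}\\
&\ell(\sigma_1)+\dots+\ell(\sigma_n)\ge n+1.\label{g:sum}
\end{align}
The goal of $c_i$ is:
\begin{align}
&\ell(\sigma_i)\ge1,\label{g:sigma}\\
&\ell(t)\ge1\quad\text{for all }t\in Z_i,\label{g:own}\\
&\ell(\sigma_i)+\textstyle\sum_{t\in\cl(o)}\ell(t)\ge|\cl(o)|+2\quad\text{for all $z$-occurrences $o$ in $\kappa_i$},\label{g:z}\\
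&\ell(\sigma_i)+\ell(t)\ge2\quad\text{for all $y$-clashes $t$ involving $\kappa_i$}.\label{g:y}
\end{align}
The outcome $X$ satisfies nobody. At a profile with outcome $X$, a player objects iff her leftover, substituted for $\ell$, meets all her inequalities.

Call a redistribution \emph{standard} if it is admissible and each $c_i$ owns three copies of $\sigma_i$ and two copies of each $t\in Z_i$. This determines who owns everything except the $y$-clashes.

\begin{lemma}\label{lem:standard}
Every admissible redistribution that eliminates $X$ in $G_\psi$ is standard.
\end{lemma}
\begin{proof}
Fix $i$. We build a profile with outcome $X$ at which only $c_i$ can object. By symmetry, suppose that $a$ owns no more copies of $\sigma_i$ than $b$. Then $a$ owns two or three. Choose the following contributions.
\begin{itemize}
\item $b$ contributes her only copy of $u$.
\item $a$ contributes all her copies of $\sigma_i$. If there are only two, and $c_i$ owns a copy, then $c_i$ contributes the third.
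\item For $j\ne i$, $c_j$ contributes all her copies of $\sigma_j$. By admissibility there are at most three.
\item $c_i$ contributes one copy of each $t\in Z_i$ that she owns.
\end{itemize}
These sum to at most $X$. Complete them arbitrarily to a profile with outcome $X$. Then $b$ fails~\eqref{g:u}, $a$ fails~\eqref{g:each}, and each $c_j$ with $j\ne i$ fails~\eqref{g:sigma}. So $c_i$ objects. By~\eqref{g:own}, she owns at least two copies of each $t\in Z_i$.

This holds for all $i$. Each $z$-clash has four copies and lies in two of the sets $Z_i$. Hence $c_i$ owns exactly two copies of each $t\in Z_i$.

In the profile built for $i$, the leftover of $c_i$ is therefore $1$ on every $t\in Z_i$. Since $\kappa_i$ has a $z$-occurrence, \eqref{g:z} shows that she has at least two copies of $\sigma_i$ left over. So $a$ and $b$ together own at most five, and $a$ owns exactly two. But then $c_i$ has also contributed a copy, and she owns three.
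\end{proof}

\begin{lemma}\label{lem:formula}
Some standard redistribution eliminates $X$ in $G_\psi$ iff $\exists\bar y\,\forall\bar z\,\neg\psi$.
\end{lemma}
\begin{proof}
Consider a standard redistribution. Call a $y$-occurrence $o=(i,\lambda)$ \emph{closed} if $c_i$ owns every clash in $\cl(o)$. A \emph{selection} picks one occurrence in each clause, so that no picked $y$-occurrence is closed and no two picked $z$-occurrences form a clash. We first show that $X$ is an equilibrium outcome iff a selection exists.

Take an equilibrium with outcome $X$. By symmetry, suppose that $b$ contributes $u$, so that $a$ meets~\eqref{g:u}. Each $c_i$ has leftover $1$ or $2$ on every $t\in Z_i$. With two or more copies of $\sigma_i$ left over, she would meet \eqref{g:sigma}--\eqref{g:y}. So she contributes at least two, and $a$ contributes at most one. Thus $a$ meets~\eqref{g:each} and must fail~\eqref{g:sum}. It follows that $a$ contributes exactly one copy of each $\sigma_i$, and that $c_i$ has exactly one left over.

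Now $c_i$ meets \eqref{g:sigma} and \eqref{g:own}, so she fails \eqref{g:z} or \eqref{g:y}. If she fails~\eqref{g:z} for $o$, then she contributes a copy of every clash in $\cl(o)$, and we pick $o$. Otherwise she fails~\eqref{g:y} for a clash $t$ that she does not own. We then pick the occurrence of $\kappa_i$ that lies in $t$, which is not closed. Two picked $z$-occurrences cannot form a clash, because $X$ has only one copy of it. So we have a selection.

Conversely, suppose that a selection is given. Let $b$ contribute $u$. For each $i$, let $a$ contribute one copy of $\sigma_i$ and $c_i$ two. If the occurrence $o$ picked in $\kappa_i$ is a $z$-occurrence, let $c_i$ contribute one copy of each clash in $\cl(o)$. These sets of clashes are pairwise disjoint. Each remaining $z$-clash is supplied by one of its owners. The outcome is $X$. Player $b$ fails~\eqref{g:u}, $a$ fails~\eqref{g:sum}, and each $c_i$ fails \eqref{g:z} or \eqref{g:y}. So the profile is an equilibrium.

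We can now prove the lemma. Suppose that $\psi$ is unsatisfiable under some assignment of $\bar y$. Give each $y$-clash to the player $c_i$ whose occurrence in it is false. Then all false $y$-occurrences are closed. A selection would consist of true $y$-literals and jointly satisfiable $z$-literals, one in each clause. So there is no selection, and $X$ is eliminated.

Suppose that a standard redistribution eliminates $X$. Two closed occurrences never form a clash, because that clash has only one copy. Hence some assignment of $\bar y$ makes all closed occurrences false. If it extended to a model of $\psi$, picking a true literal in each clause would give a selection. So it does not.
\end{proof}

\begin{proposition}\label{prop:hard}
In Affine MULT with dichotomous preferences, $\SE_3$ is $\mathsf{\Sigma_2^p}$-complete, even when the stock has at most seven copies of each type.
\end{proposition}
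\begin{proof}
Membership is in Proposition~\ref{prop:easy}. By Lemmas~\ref{lem:reserve}, \ref{lem:standard} and~\ref{lem:formula}, the outcomes $X$, $Y_a$ and $Y_b$ can be eliminated simultaneously in $\widehat G_\psi$ iff $\exists\bar y\,\forall\bar z\,\neg\psi$. The numbers of types and of inequalities, and all coefficients, are polynomially bounded. So Lemma~\ref{lem:threshold} produces the game in polynomial time.
\end{proof}

\subsection{Number of owners}

\begin{proposition}\label{prop:all}
For every $m\ge4$ there is an $m$-player game in Affine MULT with three outcomes that, under dichotomous preferences, can be eliminated simultaneously, but only if every player is an owner. The same holds in Linear MALL.
\end{proposition}
\begin{proof}
Let $\psi=z_1\wedge\dots\wedge z_{m-3}\wedge(\neg z_1\vee\dots\vee\neg z_{m-3})$. It is unsatisfiable and has $m-2$ clauses. So $\widehat G_\psi$ has $m$ players, and its three outcomes can be eliminated simultaneously. By Lemmas~\ref{lem:reserve} and~\ref{lem:standard}, any redistribution that does so restricts to a standard one, in which every player is an owner.

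For Linear MALL, regard the types as atoms. By Lemma~\ref{lem:arbitrary}, we can give each player a goal that is proved by exactly those parts of the stock that satisfy her in $\widehat G_\psi$. The profiles and the preferences are then unchanged.
\end{proof}

\section{Parsimonious preferences}\label{sec:parsi}

In this section preferences are parsimonious, and $\LOG$ is affine until Section~\ref{sec:linpars}. For a type $t$ with $X(t)\ge1$, let
\[
K(X,t)=\{i\in N\mid X\vdash\gamma_i\text{ and }X-t\not\vdash\gamma_i\}.
\]
These are the players who are willing to contribute $t$ to $X$. The description of equilibria in~\cite[Section~5.2]{Tr18} leads to a criterion for elimination that does not mention profiles.

\begin{lemma}\label{lem:reasons}
A redistribution $\epsilon$ eliminates $X$ iff
\begin{enumerate}[label=(\roman*)]
\item some player $i$ has $X\not\vdash\gamma_i$ and $X+\epsilon_i\vdash\gamma_i$, or
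\item some type $t$ with $X(t)\ge1$ has $\sum_{i\in K(X,t)}\epsilon_i(t)<X(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a profile with outcome $X$. An unsatisfied player who contributes something objects, by withdrawing it. If she contributes nothing, she objects iff $X+\epsilon_i\vdash\gamma_i$. A satisfied player objects iff she stays satisfied after withdrawing a non-empty part of her contribution. By weakening, this part may be taken to be a single resource.

So the profile is an equilibrium iff (i) fails and each type $t$ is contributed only by members of $K(X,t)$. A profile with outcome $X$ and the latter property exists iff (ii) fails.
\end{proof}

\subsection{Upper bound}

We need a bound on the support of integer solutions. Such bounds are known~\cite{ES06,ADOO}. We include a proof, which combines the exchange argument of Eisenbrand and Shmonin~\cite{ES06} with the counting argument of Erd\H{o}s and R\'enyi~\cite{ER63}. Let $g(m)=\frac12\log m+c\log\log(m+3)$, where $c\ge1$ is a sufficiently large absolute constant. For $m\ge1$, this function is increasing and at least $1$.

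\begin{lemma}\label{lem:sparse}
Let $K_1,\dots,K_m$ be subsets of a finite set $M$, with $m\ge1$, and let $x\in\Nat^M$. Some $x'\in\Nat^M$ with at most $m\,g(m)$ non-zero entries has the same sum as $x$ on $M$ and on each $K_j$.
\end{lemma}
\begin{proof}
Among the vectors with these sums, choose $x'$ whose support $S$ has least size $s$. We may assume $s\ge1$. Put $d=m+1$, and map each $I\subseteq S$ to
\[
(|I|,|I\cap K_1|,\dots,|I\cap K_m|)\in\Nat^d .
\]
Suppose that two distinct sets have the same image. Removing their intersection gives disjoint non-empty sets $I$ and $J$ with the same image. Subtract $\min_{i\in I}x'(i)$ from each entry in $I$, and add it to each entry in $J$. This preserves all the sums and shrinks the support, a contradiction. So the map is injective. In particular $2^s\le(s+1)^d$, whence $s=O(d\log d)$.

Choose $I$ uniformly at random and let $\lambda=\sqrt{s\ln(4d)/2}$. By Hoeffding's inequality, each coordinate of the image is more than $\lambda$ away from its mean with probability at most $2e^{-2\lambda^2/s}=1/(2d)$. So at least half of the subsets are mapped into a box with at most $(2\lambda+1)^d$ integer points. Since $\lambda=O(\sqrt d\log d)$,
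\[
s\le1+d\log(2\lambda+1)\le\tfrac12d\log d+O(d\log\log(d+2)).
\]
This is at most $m\,g(m)$ when $c$ is large enough.
\end{proof}

\begin{proposition}\label{prop:upper}
When $\LOG$ is affine and preferences are parsimonious, $\own(k)\le k\,g(k)+1$.
\end{proposition}
\begin{proof}
Let $\epsilon$ eliminate $X_1,\dots,X_k$. For each $X_j$ fix one \emph{reason} from Lemma~\ref{lem:reasons}: a player as in~(i), or a type as in~(ii). Let $A$ be the set of players chosen as reasons, and let $k_t$ be the number of outcomes whose reason is $t$. Then $|A|+\sum_tk_t\le k$.

Leave the endowments of the players in $A$ unchanged. If $k_t\ge1$, reallocate the copies of $t$ held outside $A$ by Lemma~\ref{lem:sparse}. Here $M=N\setminus A$, and the sets are $K(X_j,t)\setminus A$ for the $k_t$ outcomes $X_j$ with reason $t$. Give all other resources held outside $A$ to a single player outside $A$. Every reason remains valid, and the number of owners is at most
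\[
|A|+1+\sum_{t:\,k_t\ge1}k_t\,g(k_t)\le k\,g(k)+1.\qedhere
\]
\end{proof}

\subsection{Hardness and lower bound}

Condition~(ii) of Lemma~\ref{lem:reasons} can impose any system of upper bounds on the holdings of groups of players.

\begin{lemma}\label{lem:packing}
Let $K_1,\dots,K_k\subseteq N$, and let $m$ and $v_1,\dots,v_k$ be integers with $0\le v_j<m$. There is a game in Affine MULT with players $N$, a type $t$ with $m$ copies, and outcomes $X_1,\dots,X_k$, such that
\[
\epsilon\text{ eliminates }X_j\quad\text{iff}\quad\sum_{i\in K_j}\epsilon_i(t)\le v_j .
\]
It can be built in time polynomial in $|N|$, $k$ and $m$.
\end{lemma}
\begin{proof}
The stock is $m\,t+\tau_1+\dots+\tau_k$, and $X_j=(v_j+1)\,t+\tau_j$. The goal of $i$ is the single inequality
\[
x(t)+\sum_jw_{ij}\,x(\tau_j)\ge m+1,
\qquad
w_{ij}=\begin{cases}m-v_j&\text{if }i\in K_j,\\ m+1&\text{otherwise.}\end{cases}
\]
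Then $X_j$ satisfies everyone, $X_j-\tau_j$ satisfies nobody, and $X_j-t$ satisfies exactly the players outside $K_j$. So $K(X_j,\tau_j)=N$ and $K(X_j,t)=K_j$. In Lemma~\ref{lem:reasons}, only condition~(ii) for the type $t$ can hold, and it is the stated inequality.
\end{proof}

\begin{proposition}\label{prop:np}
In Affine MULT with parsimonious preferences, $\SE$ is $\mathsf{NP}$-complete.
\end{proposition}
\begin{proof}
A guessed redistribution can be checked in polynomial time by Lemma~\ref{lem:reasons}. For hardness, take a graph with vertex set $N$ and an integer $m$ with $2\le m\le|N|$. Apply Lemma~\ref{lem:packing} to all singletons and all edges, with every $v_j=1$. The outcomes can be eliminated simultaneously iff the graph has an independent set of size $m$.
\end{proof}

To match Proposition~\ref{prop:upper}, we need a small number of upper bounds that force one copy on each of many players. Knop, Pilipczuk and Wrochna~\cite[Lemma~7]{KPW} achieve this with \emph{equations}, at the optimal rate. Replacing each equation by two upper bounds would cost us a factor of two. We avoid this loss by taking balanced functions in the Fourier form of the coin-weighing construction~\cite{Li65,CM66,Bs09}. As in~\cite{KPW}, a few counting constraints rule out entries larger than one.

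\begin{lemma}\label{lem:rigid}
For every $r\ge2$ there are a set $M$ of size $(r-2)2^{r-1}+1$ and a family $\mathcal K$ of at most $2^r+r-1$ subsets of $M$, such that the all-ones vector is the only $x\in\Nat^M$ with
\[
\sum_{i\in M}x(i)\ge|M|
\qquad\text{and}\qquad
\sum_{i\in K}x(i)\le|K|\ \text{ for all }K\in\mathcal K .
\]
\end{lemma}
\begin{proof}
Let $M$ consist of the pairs $(S,j)$ with $S\subseteq\{1,\dots,r\}$ and $1\le j<|S|$. Its size is $\sum_{S\ne\emptyset}(|S|-1)=(r-2)2^{r-1}+1$. For $z\in\{0,1\}^r$, write $\chi_S(z)=(-1)^{\sum_{e\in S}z_e}$.

Let $(S,j)\in M$ and $h=|S|$. In $\{0,1\}^S$, choose $2^{h-2}+2^{j-1}$ points of even weight and $2^{h-2}-2^{j-1}$ points of odd weight. This is possible because $1\le j\le h-1$. Let $f_{S,j}(z)$ be $1$ if the restriction of $z$ to $S$ is a chosen point, and $0$ otherwise. Summing over $z\in\{0,1\}^r$, we get
\begin{equation}\label{eq:fourier}
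\sum_zf_{S,j}(z)=2^{r-1},\qquad
\sum_z\chi_S(z)f_{S,j}(z)=2^{r-h}2^j,\qquad
\sum_z\chi_{U}(z)f_{S,j}(z)=0\ \text{ if }U\not\subseteq S .
\end{equation}
The last identity follows by flipping a coordinate in $U\setminus S$.

The family $\mathcal K$ consists of the sets $K_z=\{(S,j)\mid f_{S,j}(z)=1\}$ for $z\in\{0,1\}^r$, and the levels $M_h=\{(S,j)\in M\mid |S|=h\}$ for $2\le h\le r$.

Let $x$ meet the constraints, and put $\delta(S,j)=x(S,j)-1$. The levels partition $M$, so the entries of $\delta$ sum to $0$. Define
\[
\Phi(z)=\sum_{(S,j)\in M}\delta(S,j)\,f_{S,j}(z).
\]
The constraint for $K_z$ says that $\Phi(z)\le0$. By the first identity in~\eqref{eq:fourier}, $\sum_z\Phi(z)=0$. Hence $\Phi$ is identically zero.

We show by downward induction on $h$ that $\delta$ vanishes on $M_h$. Assume that it vanishes on all higher levels, and let $|S|=h$. The only set of size at most $h$ that contains $S$ is $S$ itself. So by~\eqref{eq:fourier},
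\[
0=\sum_z\chi_S(z)\Phi(z)=2^{r-h}\sum_{j=1}^{h-1}2^j\delta(S,j).
\]
That is, $\sum_j2^jx(S,j)=2+4+\dots+2^{h-1}$. The binary expansion is the unique shortest way to write a number as a sum of powers of two, since two equal terms can always be merged. Therefore $\sum_jx(S,j)\ge h-1$, with equality only if every $x(S,j)$ is $1$. The constraint for $M_h$ forces equality for all $S$ of size $h$.
\end{proof}

\begin{proposition}\label{prop:lower}
In Affine MULT with parsimonious preferences, $\own(k)\ge\frac12k\log k-O(k\log\log k)$.
\end{proposition}
\begin{proof}
Let $r=\lfloor\log k-\log\log k\rfloor$ and $\nu=\lfloor k/(2^r+r)\rfloor$. For large $k$, both are at least $2$. Take $\nu$ disjoint copies of the system $(M,\mathcal K)$ of Lemma~\ref{lem:rigid}, and let the $m=\nu|M|$ elements be the players. Apply Lemma~\ref{lem:packing} to all the sets $K$ of all the copies, with the bounds $|K|<m$. There are at most $k$ outcomes. Giving one copy of $t$ to each player eliminates them all.

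Conversely, take any redistribution that eliminates them all. By Lemma~\ref{lem:rigid}, no copy of $M$ receives more than $|M|$ copies of $t$. So each receives exactly $|M|$, and by the same lemma every player receives one. Thus $\own(k)\ge m\ge\frac12(r-2)\,\nu2^r$.

Finally, $2^r\le k/\log k$ and $\nu\le2\log k$. Hence $\nu2^r\ge k-(2^r+r)-\nu r\ge k-O(k/\log k)$, and the bound follows.
\end{proof}

\subsection{Linear reasoning}\label{sec:linpars}

Without weakening, a player may be able to withdraw several resources together but none of them alone. Contributions can then play the part that leftovers played in Section~\ref{sec:dicho}.

\begin{proposition}\label{prop:linpars}
For every $m\ge4$ there is an $m$-player game in Linear MALL with three outcomes that, under parsimonious preferences, can be eliminated simultaneously, but only if every player is an owner.
\end{proposition}
\begin{proof}
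Let $G$ be the affine game of Proposition~\ref{prop:all}, with dichotomous preferences, stock $E$ and outcomes $X_1,X_2,X_3$. Regard its types as atoms, and add one copy of each of three new atoms $\tau_1,\tau_2,\tau_3$. Put $X'_j=E-X_j+\tau_j$. By Lemma~\ref{lem:arbitrary}, we can give $i$ a goal that is proved exactly by the following outcomes:
\begin{itemize}
\item $X'_1$, $X'_2$ and $X'_3$;
\item $X'_j-D$, whenever $0\le D\le E-X_j$ and, in $G$, she is satisfied by $X_j+D$ but not by $X_j$.
\end{itemize}

Let $\epsilon'$ be a redistribution of the new stock, and $\epsilon$ its restriction to the old types. Exchanging contributions and leftovers on the old types gives a bijection between the profiles $P$ under $\epsilon$ with outcome $X_j$ and the profiles $P'$ under $\epsilon'$ with outcome $X'_j$.

Everyone is satisfied at $P'$. So $i$ objects there iff she stays satisfied after withdrawing a non-empty part of her contribution. Because of the atoms $\tau_1,\tau_2,\tau_3$, the only proper parts of $X'_j$ that satisfy her are the outcomes $X'_j-D$ listed above, with the same $j$. She can reach such an outcome iff $D\le L_i$, where $L_i$ is her leftover in $P$. Thus she objects at $P'$ iff she objects at $P$ in $G$.

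It follows that $\epsilon'$ eliminates $X'_j$ iff $\epsilon$ eliminates $X_j$. Proposition~\ref{prop:all} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{The two caterers.}
We formalize Example~\ref{ex:caterers} in Affine MULT with dichotomous preferences. Write $A$ for an oven and $B$ for a van. The stock is $2A+2B$, and the goals are $\gamma_1=A\otimes A\otimes B$ and $\gamma_2=A\otimes B\otimes B$. The unwanted outcomes are $A+2B$, $2A+B$ and $0$.

Each of them fails to satisfy some player whom the stock satisfies. By Proposition~\ref{prop:easy}, any two can be eliminated together. By Lemma~\ref{lem:sole}, eliminating $A+2B$ requires Player~1 to own both ovens, and eliminating $2A+B$ requires Player~2 to own both vans. Neither can then reach her goal alone, so contributing nothing is an equilibrium. The equivalence in Proposition~\ref{prop:easy} thus fails for three outcomes, even with two players.

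\paragraph{More owners than outcomes.}
Take $r=5$ in Lemma~\ref{lem:rigid}, so that $|M|=49$ and $|\mathcal K|\le36$. Apply Lemma~\ref{lem:packing} with $N=M$ and $m=49$ to the sets $K\in\mathcal K$ other than $M$, with the bounds $|K|$. Under parsimonious preferences, the resulting outcomes, at most $36$ in number, are eliminated exactly when each of the $49$ players receives one copy of $t$.

\section{Conclusions}\label{sec:conclusions}

We asked how widely an authority must spread the resources to eliminate several outcomes at once, and how hard it is to decide whether this is possible.

\paragraph{Summary of the results.}
Troquard's lemma and Propositions~\ref{prop:two}, \ref{prop:all}, \ref{prop:upper}, \ref{prop:lower} and~\ref{prop:linpars} give the number of owners in all four settings.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llccc}
\toprule
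preferences & logic & $k=1$ \cite{Tr18} & $k=2$ & $k\ge3$\\
\midrule
dichotomous & linear & 1 & 2 & $\infty$\\
dichotomous & affine & 1 & 2 & $\infty$\\
parsimonious & linear & 1 & 2 & $\infty$\\
parsimonious & affine & 1 & 2 & $\frac12k\log k\pm O(k\log\log k)$\\
\bottomrule
\end{tabular}
\caption{\label{tab:own}The worst-case number of owners needed to eliminate $k$ outcomes in MALL.}
\end{table}

\begin{theorem}
When $\LOG$ is MALL, $\own(k)$ is as given in Table~\ref{tab:own}. The two affine entries for $k\ge3$ are the same when $\LOG$ is Affine MULT.
\end{theorem}

Propositions~\ref{prop:easy}, \ref{prop:hard} and~\ref{prop:np} give the complexity. Hardness passes from three outcomes to more by repeating one of them in the list.

\begin{theorem}
Let $\LOG$ be Affine MULT. With dichotomous preferences, $\SE_k$ is in $\mathsf{PTIME}$ for $k\le2$ and is $\mathsf{\Sigma_2^p}$-complete for every $k\ge3$. When $k$ is part of the input, $\SE$ is $\mathsf{\Sigma_2^p}$-complete with dichotomous preferences and $\mathsf{NP}$-complete with parsimonious preferences.
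\end{theorem}

\paragraph{Comparison with the related literature.}
The model, the two kinds of preferences and the case $k=1$ are due to Troquard~\cite{Tr16,Tr18}. His lemma adapts a result of Harrenstein, Turrini and Wooldridge on electric Boolean games~\cite[Corollary~4]{HTW15}, which Oualhadj and Troquard also carried over to iterated games~\cite[Proposition~17]{OT16}. Troquard points out that resource games differ from electric Boolean games in having many profiles per outcome. Propositions~\ref{prop:sets} and~\ref{prop:all} show how much this matters: for three outcomes, it makes the difference between three owners and arbitrarily many.

The later paper~\cite{Tr24} studies verification and existence of equilibria in games over Affine MULT, also for players who dislike contention. Removing unwanted equilibria by taxation has been studied in Boolean games~\cite{WEKL13,HTW17}. We know of no earlier bounds for the simultaneous elimination of outcomes in individual resource games.

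The combinatorics of Section~\ref{sec:parsi} is that of coin weighing. The counting bound goes back to Erd\H{o}s and R\'enyi~\cite{ER63}, and matching constructions to Lindstr\"om~\cite{Li65} and to Cantor and Mills~\cite{CM66}. Bshouty~\cite{Bs09} gave a construction by Fourier analysis. Lemma~\ref{lem:sparse} is not new, and Lemma~\ref{lem:rigid} is a one-sided variant of a lemma of~\cite{KPW}. What is new in that section is that these bounds govern the elimination of equilibria.

\paragraph{Perspectives.}
Proposition~\ref{prop:np} uses an unbounded number of outcomes, and leaves open the complexity of $\SE_k$ for fixed $k$ under parsimonious preferences. Our lower bounds without weakening use $\oplus$ and goals of exponential length, so they do not cover Linear MULT and do not give hardness results. Finally, our games in Affine MULT rely on bundles of many atoms. It would be interesting to determine $\own(k)$ in MULT when every resource in the stock is a single atom.

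\begin{thebibliography}{99}

\bibitem{ADOO}
I.~Aliev, J.~A. De~Loera, T.~Oertel, and C.~O'Neill.
\newblock Sparse solutions of linear Diophantine equations.
\newblock arXiv:1602.00344, 2016.

\bibitem{Bs09}
N.~H. Bshouty.
\newblock Optimal algorithms for the coin weighing problem with a spring scale.
\newblock In {\em COLT}, 2009.

\bibitem{CM66}
D.~G. Cantor and W.~H. Mills.
\newblock Determination of a subset from certain combinatorial properties.
\newblock {\em Canadian Journal of Mathematics}, 18:42--48, 1966.

\bibitem{ES06}
F.~Eisenbrand and G.~Shmonin.
\newblock Carath\'eodory bounds for integer cones.
\newblock {\em Operations Research Letters}, 34(5):564--568, 2006.

\bibitem{ER63}
P.~Erd\H{o}s and A.~R\'enyi.
\newblock On two problems of information theory.
\newblock {\em Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 8:229--243, 1963.

\bibitem{Gi87}
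J.-Y. Girard.
\newblock Linear logic.
\newblock {\em Theoretical Computer Science}, 50(1):1--101, 1987.

\bibitem{HTW15}
P.~Harrenstein, P.~Turrini, and M.~Wooldridge.
\newblock Electric Boolean games: Redistribution schemes for resource-bounded agents.
\newblock In {\em AAMAS}, pages 655--663, 2015.

\bibitem{HTW17}
P.~Harrenstein, P.~Turrini, and M.~Wooldridge.
\newblock Characterising the manipulability of Boolean games.
\newblock In {\em IJCAI}, pages 1081--1087, 2017.

\bibitem{KPW}
D.~Knop, M.~Pilipczuk, and M.~Wrochna.
\newblock Tight complexity lower bounds for integer linear programming with few constraints.
\newblock arXiv:1811.01296, 2018.

\bibitem{Li65}
B.~Lindstr\"om.
\newblock On a combinatorial problem in number theory.
\newblock {\em Canadian Mathematical Bulletin}, 8:477--490, 1965.

\bibitem{OT16}
Y.~Oualhadj and N.~Troquard.
\newblock Rational verification in iterated electric Boolean games.
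\newblock arXiv:1604.03773, 2016.

\bibitem{St76}
L.~J. Stockmeyer.
\newblock The polynomial-time hierarchy.
\newblock {\em Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem{Tr16}
N.~Troquard.
\newblock Nash equilibria and their elimination in resource games.
\newblock In {\em IJCAI}, pages 503--509, 2016.

\bibitem{Tr18}
N.~Troquard.
\newblock Individual resource games and resource redistributions.
\newblock arXiv:1802.00257, 2018.

\bibitem{Tr24}
N.~Troquard.
\newblock Existence and verification of Nash equilibria in non-cooperative contribution games with resource contention.
\newblock arXiv:2403.20161, 2024.

\bibitem{WEKL13}
M.~Wooldridge, U.~Endriss, S.~Kraus, and J.~Lang.
\newblock Incentive engineering for Boolean games.
\newblock {\em Artificial Intelligence}, 195:418--439, 2013.

\bibitem{Wr76}
C.~Wrathall.
\newblock Complete sets and the polynomial-time hierarchy.
\newblock {\em Theoretical Computer Science}, 3(1):23--33, 1976.

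\end{thebibliography}

\end{document}
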